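# The Value of Rate Adaptation in Federated Learning with Compressed Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many federated learning (FL) schemes vary the number of bits per update from round to round. Their schedules usually minimize an upper bound on the error, which does not show that the best varying rate beats the best fixed one. We determine the gain, up to constant factors, for heterogeneous clients that apply unbiased compression directly to their gradients. Let $\kappa$ be the condition number and $\epsilon$ the relative accuracy. For quadratic losses, the optimal traffic is $\Theta(\sqrt\kappa\log(1/\epsilon))$ bits per coordinate with adaptation, and it is larger by a factor $\Theta(\log(\kappa/\epsilon))$ without it. For general strongly convex losses, adaptation gains only a constant factor. When $\epsilon\ge\kappa^{-1/3}$, plain FedAvg attains the quadratic optimum with an explicit oscillating schedule, and it cannot do so with any monotone rate schedule.

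## I. Introduction

In FL, a parameter server (PS) trains a model by repeatedly aggregating updates from remote clients [2]. Uploading the updates is expensive, so clients quantize them [3]. The number of bits per coordinate, which we call the *rate*, need not be the same in every round.

Cui, Su, Zhou and Liu [1] proposed to allocate a total bit budget according to the learning rate. They fix a decreasing sequence of learning rates, bound the final error of FedAvg by a weighted sum of compression errors, and minimize that sum. Their framework suggests a question: *if the training method and the rates are both chosen optimally, how much traffic does rate adaptation save?*

We answer this question in the basic case where every client sends one full gradient per round, so that compression is the only source of noise. Write $\ell=\ln(1/\epsilon)$. Table I holds for $\kappa\ge\kappa_0$ and $e^{-\sqrt\kappa}\le\epsilon\le\epsilon_0$, where $\kappa_0$, $\epsilon_0$ and all implied constants are absolute.

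**Table I. Optimal traffic in bits per coordinate and client**

| Losses | Best fixed rate | Best adaptive rate |
|---|---|---|
| Quadratic | $\Theta(\sqrt\kappa\,\ell\log(\kappa/\epsilon))$ | $\Theta(\sqrt\kappa\,\ell)$ |
| Strongly convex | $\Theta(\sqrt\kappa\,\ell\log(\kappa/\epsilon))$ | $\Theta(\sqrt\kappa\,\ell\log(\kappa/\epsilon))$ |

Thus, on quadratics, a bounded *average* rate suffices for the optimal number of rounds. In contrast, we show that a bounded *fixed* rate requires $\Omega(\kappa/\epsilon)$ rounds. Our schedule follows the principle of [1] that long steps deserve more bits. It also spends those bits on the rounds just before a long step, and it repeats this pattern on every time scale.

Sec. II reviews earlier work, and Sec. III defines the model. Sec. IV gives the upper bounds, Sec. V gives the lower bounds, and Sec. VI concludes. The proofs are in the appendices.

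## II. Related Works

### A. Rate Adaptation

AdaQuantFL [4] and DAdaQuant [5] raise the rate during training, whereas FedDQ [6] and the framework of [1] lower it. Outside FL, Van Dessel and Glineur [7] optimize oracle accuracies against the error bound of a given method, including under logarithmic costs. Gratton et al. [8] study conjugate gradients with variable precision. For the inexact Chebyshev iteration, Giladi, Golub and Keller [9] find that a constant tolerance is best among slowly varying ones. We know of no earlier tight comparison of fixed and varying rates in which the server algorithm is also optimized.

### B. Acceleration under Compression

Acceleration at a constant rate is possible for a single client, and for clients that keep state and compress differences [10], [11]. The clients of [1] compress the update itself. With non-IID data, this update need not be small even when the global gradient is.

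Our learning rates build on the Lebedev–Finogenov ordering of Chebyshev steps [12]. Agarwal, Goel and Zhang [13] show that its reversal has bounded prefix products, and they bound the cumulative amplification of perturbations by $O(\kappa^{1.73})$. We insert short damping runs, in the spirit of multigrid smoothing, so that the accumulated noise stays bounded independently of $\kappa$ at a bounded average rate. Pasechnyuk-Vilensky and Takáč [14] find the least noise-sensitive realizations of the Chebyshev polynomial. They assume a common noise level or a shared error-energy budget, and do not allocate bits.

For compressors of relative variance $\omega$, the lower-bound method of [15], [16] gives order $(1+\omega)\sqrt\kappa\,\ell$ rounds. For $\omega\le1$ this is just the uncompressed bound. We use their idea of randomly hiding the next coordinate of Nesterov's chain [17]. Our losses allow this hiding even when $\omega$ is polynomially small, which yields the extra logarithm.

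## III. Background and System Model

### A. Federated Learning Basics

The global loss on $\mathbb R^d$ is $F=\sum_i p_iF_i$, where the weights $p_i\ge0$ sum to one. It has minimizer $w^*$ and minimum $F^*$. As in [1], heterogeneity is measured by $\Gamma=F^*-\sum_ip_i\min F_i$.

**Assumption 1.** Each $F_i$ is $L$-smooth and $\mu$-strongly convex. We scale so that $L=1$ and $\mu=1/\kappa$.

In round $t$, the PS broadcasts a model $w_t$ and an integer rate $x_t\ge1$. Client $i$ compresses $U_t^i=\nabla F_i(w_t)$ to $\widetilde U_t^i$, and the PS receives the aggregate $g_t=\sum_ip_i\widetilde U_t^i$. FedAvg starts at $w_0=0$, sets $w_{t+1}=w_t-\eta_tg_t$, and outputs its last iterate.

### B. Compression with Rate Adaptation

**Assumption 2.** Conditionally on the past, $\mathbb E\widetilde U_t^i=U_t^i$ and $\mathbb E\|\widetilde U_t^i-U_t^i\|^2\le4^{-x_t}\|U_t^i\|^2$.

This can be achieved with $x_t+4$ bits per coordinate (Sec. IV-C), so we define the *traffic* as $X=\sum_tx_t$.

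Smoothness gives $\|\nabla F_i\|^2\le2(F_i-\min F_i)$. Hence the noise $\xi_t=g_t-\nabla F(w_t)$ has conditional mean zero and satisfies
$$\mathbb E[\|\xi_t\|^2\mid\text{past}]\le2\cdot4^{-x_t}\big(F(w_t)-F^*+\Gamma\big).\tag{1}$$

### C. Optimal Traffic

A *server* knows $d,\kappa,\epsilon$ and a scale $\Delta$. It chooses its queries, rates, stopping time and output $\hat w$ from past aggregates. We allow every deterministic server. We also allow randomized servers that are *zero-respecting*: a coordinate of a query or output stays zero until it has been nonzero in an aggregate. A *fixed-rate* server chooses one rate in advance.

A server *reaches accuracy $\epsilon$* on a class of losses if $\mathbb EF(\hat w)-F^*\le\epsilon\Delta$ whenever
$$F(0)-F^*\le\Delta,\qquad\Gamma\le\Delta,$$
for all compressors satisfying Assumption 2. The optimal traffic is the least $X$ such that, in every dimension, some server reaches accuracy $\epsilon$ with traffic at most $X$ on every run.

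## IV. Convergence Analysis under Rate Adaptation

### A. With Quadratic Loss Functions

For $h\ge1$, put $h^\pm=2h\pm2\sqrt{h^2-h}$. Define lists of learning rates by concatenation:
$$B_0(h)=(h),\qquad B_{j+1}(h)=B_j(h^-)\,B_j(h^+),\qquad S_j=B_{j-1}(1)\cdots B_0(1).$$
The list $S_j$ has $2^j-1$ entries. Let $n$ be the least integer with $4^n\ge4\kappa$, and write $S_n=(h_1,\dots,h_{2^n-1})$. Let $\nu(r)$ be the exponent of $2$ in the integer $r$.

An *epoch* consists of groups $r=1,\dots,2^n$. With $j=\nu(r)$ and $k=j-\lfloor j/18\rfloor$, group $r$ is as follows.

1. Set the rate to $7j+8$.
2. Run FedAvg twice through the learning rates $S_k$.
3. If $r<2^n$, run one more round with learning rate $h_r$.

**Theorem 1.** *An epoch has traffic $O(\sqrt\kappa)$. For quadratic losses, the FedAvg iterate after $M$ epochs satisfies*
$$\mathbb EF(w)-F^*\le8^{-M}\big(F(0)-F^*\big)+\frac{\Gamma}{56\,\kappa^{1/3}}.$$

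Before a long step can amplify the noise from earlier low-rate rounds, step 2 removes it in the directions of large curvature. The remaining noise lies in flat directions, where it adds little to the loss. Appendix A contains the proof.

**Remark.** FedAvg therefore reaches accuracy $\epsilon$ with traffic $O(\sqrt\kappa\,\ell)$ when $\epsilon\ge\kappa^{-1/3}$, and for every $\epsilon$ when $\Gamma=0$. The schedule is predetermined and needs neither momentum nor client memory.

The PS can remove the error floor by iterative refinement [19]. Start at $v=0$. For $s=1,\frac12,\frac14,\dots$, perform the following stage.

1. Obtain one aggregate $\hat g$ at $v$, at rate $\lceil\log_2(32\sqrt\kappa/s)\rceil$.
2. Run an epoch from $v$, with all rates raised by one and each aggregate $g_t$ replaced by $g_t+(1/s-1)\hat g$. Call its output $u$.
3. Replace $v$ by $v+s(u-v)$.

**Theorem 2.** *For quadratic losses with $F(0)-F^*\le\Delta$ and $\Gamma\le\Delta$, $M$ stages give $\mathbb EF(v)-F^*\le4^{-M}\Delta$ with traffic $O(M\sqrt\kappa+M^2)$.*

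The traffic is thus $O(\sqrt\kappa\,\ell)$ throughout the range of Table I. The proof is in Appendix B.

### B. With Strongly Convex Loss Functions

The other three upper bounds in Table I follow from a standard perturbation argument, also given in Appendix B.

**Proposition 1.** *Under Assumption 1, Nesterov's method at the fixed rate $\lceil\log_4(8\kappa^{3/2}/\epsilon)\rceil$ reaches accuracy $\epsilon\le1/2$ in $O(\sqrt\kappa\,\ell)$ rounds.*

### C. Implementation Issues

QSGD [3] satisfies Assumption 2. It rounds each coordinate of $U$, without bias, to a multiple of $2^{1-x}\|U\|/\sqrt d$, so its variance is at most $4^{-x}\|U\|^2$. The resulting integer vector has $\ell_1$ norm at most $d(2^{x-1}+1)$. The number of such vectors is at most
$$2^d\binom{d(2^{x-1}+2)}{d}\le\big(e(2^x+4)\big)^d\le2^{(x+4)d}.$$
As with the centroids in [1], we do not count the scalar $\|U\|$.

Our constants are not optimized. The proof bounds the traffic of an epoch by $6\cdot10^4\sqrt\kappa$, so the separation is asymptotic and we make no claim about practical problem sizes.

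## V. Limits of Rate Adaptation

In this section $\kappa\ge\kappa_0$ and $\epsilon\le\epsilon_0$.

### A. Arbitrary Rates

**Theorem 3.** *In sufficiently high dimension, a server that reaches accuracy $\epsilon$ needs*

*(a) $\Omega(\sqrt\kappa\,\ell)$ rounds on quadratic losses;*

*(b) traffic $\Omega(\sqrt\kappa\,\ell\log(\kappa/\epsilon))$ on strongly convex losses, even with two clients and rates chosen online.*

Part (a) is classical [17]. For part (b), we make the derivative in the next undiscovered coordinate a tiny fraction of each client's gradient, wherever the server queries. Each of $\Omega(\sqrt\kappa\,\ell)$ discoveries then costs a logarithmic number of bits. See Appendix C.

### B. Fixed Rates

**Theorem 4.** *In any dimension $d\ge2$, a server of fixed rate $x$ that reaches accuracy $\epsilon$ on quadratic losses needs $T\ge\kappa/(96\cdot4^x\epsilon)$ rounds. The optimal fixed-rate traffic on quadratic losses is $\Omega(\sqrt\kappa\,\ell\log(\kappa/\epsilon))$.*

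Appendix D proves this by Assouad's method [21]. Together with the preceding results, it completes Table I.

### C. Monotone Rates

**Theorem 5.** *Let $d\ge3$ and $\epsilon\ge\kappa^{-1/3}$. Suppose that FedAvg reaches accuracy $\epsilon$ on quadratic losses with predetermined real learning rates and a predetermined monotone sequence $x_t$. Then its traffic is $\Omega(\sqrt\kappa\,\ell\log\kappa)$.*

The proof, in Appendix E, shows that the high-rate rounds alone must be as numerous as the rounds of a full Chebyshev iteration.

**Remark.** In this model, neither ascending nor descending rates let FedAvg improve on the order of the fixed-rate optimum. The gain in Theorem 1 requires a rate that moves in both directions.

## VI. Conclusion

For directly compressed gradients, rate adaptation saves a factor $\Theta(\log(\kappa/\epsilon))$ on quadratic losses and only a constant factor on general strongly convex losses.

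The lower bounds are worst-case over unbiased compressors and concern servers that see only the aggregate. They do not cover clients with memory. It remains open whether a particular quantizer such as QSGD permits a gain beyond quadratics, and how much of the gain survives client sampling and local iterations.

## Appendix A. Proof of Theorem 1

The *polynomial* of a list of learning rates is $\prod_\eta(1-\eta\lambda)$. All polynomial bounds below are for $\lambda\in[0,1]$. Put
$$m_j=\max(1,4^j\lambda),\qquad q_0=\lambda,\qquad q_{j+1}=4q_j(1-q_j),$$
so that $0\le q_j\le\min(1,4^j\lambda)$.

We have $h^-+h^+=h^-h^+=4h$ and $1\le h^-\le2\le h^+\le4h$. By induction, $B_j(h)$ has polynomial $1-hq_j$. Hence $S_k$ has polynomial
$$\Phi_k=\prod_{j<k}(1-q_j)=\frac{q_k}{4^k\lambda},\qquad 0\le\Phi_k\le\frac1{m_k}.\tag{2}$$

The next two lemmas are curvature-dependent versions of bounds in [12], [13].

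**Lemma 1.** *The polynomial of any suffix of $B_j(h)$ has modulus at most $\max(1,4^jh\lambda)$.*

*Proof.* The case $j=0$ is clear. For $B_{j+1}(h)$, put $u=4^j\lambda$. A suffix within the second half is bounded by $\max(1,h^+u)\le\max(1,4hu)$. Any longer suffix is bounded by
$$\max(1,h^-u)\max(1,h^+q_j)=\max(1,\ h^-u,\ h^+q_j,\ 4huq_j)\le\max(1,4hu).\qquad\blacksquare$$

**Lemma 2.** *For any $n$, the list $S_n$ has the following properties.*

*(i) $1\le h_r\le2\cdot4^{\nu(r)}$.*

*(ii) Every prefix polynomial has modulus at most $1$.*

*(iii) If $j=\max_{s<r\le t}\nu(r)$, then $\big|\prod_{s<r\le t}(1-h_r\lambda)\big|\le2m_j$. For given $t$ and $j$, at most $2^j$ values of $s$ occur.*

*Proof.* The entries indexed by $I_r=(r-2^{\nu(r)},r]$ form either one of the blocks $B_j(1)$ that define $S_n$, or the first half of a sub-block. In both cases they equal $B_{\nu(r)}(h)$ with $1\le h\le2$. This gives (i). It also shows that their polynomial $1-hq_{\nu(r)}$ has modulus at most $1$.

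Clearing the binary digits of $t$, starting with the lowest, partitions $(0,t]$ into intervals $I_r$. This gives (ii).

For (iii), let $r\in(s,t]$ have $\nu(r)=j$. Maximality of $j$ gives $r-2^j\le s<r\le t<r+2^j$. So $r$ is determined by $t$ and $j$, which proves the count. The interval $(r,t]$ is again a disjoint union of intervals $I_{r'}$. The interval $(s,r]$ is a suffix of $I_r$, so Lemma 1 applies. ∎

Write $\|e\|_H^2=e^\top He$.

**Lemma 3.** *Let $H$ be symmetric with spectrum in $[1/\kappa,1]$, and let $G\ge0$. Run $e\leftarrow(I-\eta H)e-\eta\xi$ through one epoch from $e_0$. Suppose that in each round, of rate $x$, the noise $\xi$ has conditional mean zero and conditional mean square at most $4^{-x}(\|e\|_H^2+G)$. Then*
$$\mathbb E\|e_{\rm end}\|_H^2\le\frac1{16}\|e_0\|_H^2+\frac{\kappa^{-1/3}}{64}\big(\|e_0\|_H^2+G\big).$$

*Proof.* Let $e_r$ be the state after group $r$, and put $D_r=\mathbb E\|e_r\|_H^2+G$. Set $h_{2^n}=0$. With $j$ and $k$ the parameters of group $r$,
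$$e_r=A_r(H)e_{r-1}+\zeta_r,\qquad A_r=(1-h_r\lambda)\Phi_k^2,$$
where the $\zeta_r$ are martingale differences.

*Noise within a group.* Consecutive entries of $S_kS_k$ form a run within one copy, possibly followed by a prefix of the second copy. By Lemma 2, their polynomial is bounded by $4^j$. The learning rates of the group and $|1-h_r\lambda|$ are at most $2\cdot4^j$. So each noise vector enters each later state of the group through a matrix of norm at most $4\cdot64^j$.

Let $D$ be the largest value of $\mathbb E\|e\|_H^2+G$ at the start of a round of the group. The group has fewer than $2^{j+1}$ rounds. By martingale orthogonality, the noise accumulated at any time in the group has mean square at most
$$2^{j+1}(4\cdot64^j)^2\,4^{-7j-8}D=2^{-j-11}D.$$
Prefixes of $S_kS_k$ are bounded by $1$, and $\|\cdot\|_H\le\|\cdot\|$. Hence $D\le D_{r-1}+2^{-11}D$, and so
$$\mathbb E\|\zeta_r\|^2\le2^{-\nu(r)-10}D_{r-1}.\tag{3}$$

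*Noise across groups.* Put $A_{s,t}=\prod_{s<r\le t}A_r$. For $s<t$, let $j=\max_{s<r\le t}\nu(r)$ and $k=j-\lfloor j/18\rfloor$. The factors $1-h_r\lambda$ contribute at most $2m_j$ by Lemma 2(iii), and this remains true for $t=2^n$. The damping factors contribute at most $m_k^{-2}$ by (2). Since $m_j\le4^{j-k}m_k$ and $\lambda/m_k^2\le4^{-k}$,
$$\lambda A_{s,t}^2\le\frac{4\lambda m_j^2}{m_k^4}\le4\cdot64^{j-k}4^{-j}\le4\cdot2^{-5j/3}.\tag{4}$$
Martingale orthogonality gives
$$\mathbb E\|e_t\|_H^2\le\|A_{0,t}(H)e_0\|_H^2+\sum_{s=1}^t\max_\lambda\big(\lambda A_{s,t}^2\big)\,\mathbb E\|\zeta_s\|^2.\tag{5}$$
By (4) and the count in Lemma 2(iii), the maxima in (5) sum to at most $1+4\sum_{j\ge0}2^{-2j/3}<12$. Also $|A_{0,t}|\le1$. Thus $D_t\le D_0+12\cdot2^{-10}\max_{s<t}D_s$, and induction gives $D_t\le2D_0$.

Finally take $t=2^n$. On the spectrum of $H$ we have $|A_{0,t}|\le\Phi_n\le1/4$. Every $s<t$ has $j=n$ in (4), and (3) has an extra factor $2^{-n}$ for $s=t$. The sum in (5) is therefore at most
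$$\big(4\cdot2^{-2n/3}+2^{-n}\big)\,2^{-10}\cdot2D_0\le\kappa^{-1/3}D_0/64.\qquad\blacksquare$$

To prove Theorem 1, take $H=\nabla^2F$ and $e=w-w^*$, so that $\|e\|_H^2=2(F(w)-F^*)$. By (1), Lemma 3 applies with $G=2\Gamma$. An epoch turns an expected gap $\delta$ into at most $\delta/8+\Gamma/(64\kappa^{1/3})$. Iterating gives the error bound.

At most $2^{n-j}$ groups have $\nu(r)=j$, and each has fewer than $2^{j-\lfloor j/18\rfloor+1}$ rounds. Since $2^n<4\sqrt\kappa$, the traffic of an epoch is at most
$$2^{n+1}\sum_{j\ge0}(7j+8)2^{-\lfloor j/18\rfloor}=6966\cdot2^{n+1}<6\cdot10^4\sqrt\kappa.\qquad\blacksquare$$

## Appendix B. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Put $R^2=2\Delta$ and $[y]=(\mathbb E\|y\|_H^2)^{1/2}$. We show by induction that $[v-w^*]\le sR$ at the start of the stage with parameter $s$. This holds for $s=1$.

Write $\hat g=H(v-w^*)+\xi$. By (1) and the chosen rate $x$,
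$$[H^{-1}\xi]^2\le\kappa\,4^{-x}\cdot2R^2\le(sR/16)^2.$$
The modified aggregate at $w$ has mean $H(w-u^*)$, where
$$u^*=w^*-(1/s-1)(v-w^*+H^{-1}\xi).$$
Both $[u^*-w^*]$ and $[u^*-v]$ are at most $cR$, with $c=17/16$.

Condition on $v$ and $\hat g$. Because of the extra bit, (1) implies the hypothesis of Lemma 3 for $e=w-u^*$ and $G=\|u^*-w^*\|_H^2+\Gamma$. Therefore
$$[u-u^*]^2\le\frac{c^2R^2}{16}+\frac{(2c^2+\frac12)R^2}{64}\le\Big(\frac{7R}{16}\Big)^2.$$
The new error is $v+s(u-v)-w^*=s(u-u^*)-(1-s)H^{-1}\xi$. Its $[\cdot]$-norm is at most $sR/2$, which completes the induction. Stage $m$ has traffic $O(\sqrt\kappa+m)$. ∎

*Proof of Proposition 1.* Starting from $u_0=z_0=0$, Nesterov's method sets
$$w_t=\frac{\sqrt\kappa\,u_t+z_t}{\sqrt\kappa+1},\qquad u_{t+1}=w_t-g_t,\qquad z_{t+1}=u_t+\sqrt\kappa\,(u_{t+1}-u_t).$$
Let $V_t=F(u_t)-F^*+\frac\mu2\|z_t-w^*\|^2$, so $V_0\le2\Delta$. With an exact gradient, one step from any state gives $V_{t+1}\le(1-\kappa^{-1/2})V_t$ [20].

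The noise shifts $u_{t+1}$ by $-\xi_t$ and $z_{t+1}$ by $-\sqrt\kappa\,\xi_t$. It therefore adds at most $\mathbb E\|\xi_t\|^2$ to $\mathbb EV_{t+1}$. Convexity and smoothness give $F(w_t)-F^*\le\kappa V_t$. By (1) and the choice of rate,
$$\mathbb EV_{t+1}\le\Big(1-\frac1{2\sqrt\kappa}\Big)\mathbb EV_t+\frac{\epsilon\Delta}{4\sqrt\kappa}.$$
Hence $\mathbb EF(u_T)-F^*\le2\Delta e^{-T/(2\sqrt\kappa)}+\epsilon\Delta/2$. ∎

## Appendix C. Proof of Theorem 3

*The chain.* Take $\kappa\ge72$, and let $\rho\in(0,1)$ solve $(1-\rho)^2=8\mu\rho$. Then $\rho\ge2/3$ and $2\sqrt\mu\le1-\rho\le\sqrt{8\mu}$. Let $K$ be the largest integer with $\rho^{2K}\ge640\epsilon$. For small $\epsilon_0$, we have $K=\Theta(\sqrt\kappa\,\ell)$ and $\rho^{2K}\le1440\epsilon\le1/2$. Define positive numbers by
$$a^2=\frac\Delta{10}=\frac{(1-\rho)R^2}8,\qquad y_k^*=R\rho^k,\qquad\delta_k=(1-\rho)R\rho^k.$$

Write $w=(z,y,y')$, where $z\in\mathbb R$, $y\in\mathbb R^{2K}$, and $y'$ pads the dimension. Put
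$$\phi(y)=\frac18\Big[-\delta_0y_1+\sum_{k=1}^{2K-1}\psi_k(y_k-y_{k+1})+\frac{\psi_{2K}((1-\rho)y_{2K})}{1-\rho}\Big],$$
where $\psi_k(0)=0$. In part (a), $\psi_k'(s)=s$. In part (b), $\psi_k'(s)$ is $s$ clipped to $[-\delta_k,\delta_k]$. In both cases $\phi$ is convex and $\frac12$-smooth, $\phi(0)=0$, and
$$\partial_k\phi(y^*)=\frac{\delta_k-\delta_{k-1}}8=-\mu y_k^*,\qquad\phi(y^*)\ge-\frac{\delta_0y_1^*}8\ge-a^2.$$

Both instances below have minimizer $(0,y^*,0)$. By strong convexity, every $w$ with $y_k=0$ for all $k>K$ satisfies
$$F(w)-F^*\ge\frac\mu2\sum_{k=K+1}^{2K}R^2\rho^{2k}\ge\frac{a^2\rho^{2K+1}}8\ge4\epsilon\Delta.\tag{6}$$

Call the largest index of a $y$-coordinate that has been nonzero in a client message the *frontier*. It is initially zero. We first treat zero-respecting servers, whose queries and output vanish on the $y$-coordinates beyond the frontier. The frontier then advances by at most one per round.

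*Part (a).* Use one client with loss $\phi(y)+\frac\mu2\|w\|^2$ and no compression. The initial gap is at most $a^2$, and $\Gamma=0$. By (6), more than $K$ rounds are needed.

*Part (b): the losses.* Let $b=12a$. Let $\Psi$ vanish on $(-\infty,-b]$, with derivative rising linearly from $0$ at $-b$ to $a$ at $-b/2$ and equal to $a$ afterwards. Use two clients of equal weight:
$$F_\pm(w)=\frac\mu2\|(z\pm b,y,y')\|^2+\Psi\big(\pm z+\phi(y)/a\big).$$
They are $\mu$-strongly convex, since $\Psi$ is convex and nondecreasing. Clipping gives $\|\nabla\phi\|^2\le\sum_{k\ge0}(\delta_k/4)^2\le a^2/2$. So their smoothness constant is at most $\mu+\frac16\cdot\frac32+\frac12\le1$.

Since $F_\pm\ge0$ and $F(0)=(72\mu+9)a^2\le\Delta$, both the initial gap and $\Gamma$ are at most $\Delta$. At $(0,y^*,0)$ both clients have $\Psi'=a$, so $\nabla F$ vanishes there.

Let $\theta=\Psi'(\pm z+\phi(y)/a)/a\in[0,1]$. We claim that, at every $w$,
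$$\|\nabla F_\pm(w)\|\ge\theta a/2.\tag{7}$$
By symmetry, consider $F_+$ with $\theta>0$. If $\partial_zF_+=\mu(z+b)+\theta a\ge\theta a/2$, we are done. Otherwise $z+b<-\theta a/(2\mu)$. Since $\theta>0$ requires $z+b+\phi(y)/a>0$, we get $\phi(y)>\theta a^2/(2\mu)$, and in particular $y\neq0$. Convexity gives $\langle\nabla\phi(y),y\rangle\ge\phi(y)$, so
$$\langle\nabla_yF_+,y\rangle\ge\mu\|y\|^2+\frac{\theta^2a^2}{2\mu}\ge\theta a\|y\|.$$
This proves (7).

*Part (b): the compressor.* Given $U$, let $u$ be its last nonzero $y$-coordinate, if there is one, and put $p=\min(1,4^xu^2/\|U\|^2)$. Replace $u$ by $u/p$ with probability $p$ and by zero otherwise. Leave the other coordinates unchanged. This compressor satisfies Assumption 2.

Suppose the frontier is $k\in[K/2,K]$. The next derivative satisfies $|\partial_{y_{k+1}}F_\pm|\le\theta\delta_k/8$. By (7) and a union bound over the two clients, the frontier advances with probability at most
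$$\frac{4^x\delta_k^2}{8a^2}=4^x(1-\rho)\rho^{2k}\le4^x\tau,\qquad\tau=108\sqrt{\epsilon/\kappa}.$$

Put $x_*=\frac12\log_4(1/\tau)=\Omega(\log(\kappa/\epsilon))$. For every $x\ge1$ we have $\min(1,4^x\tau)\le x/x_*$. This is clear for $x\ge x_*$, and for $x<x_*$ the left side is at most $4^{-x_*}\le1/x_*$. Hence the expected number of advances from frontiers in $[K/2,K]$ is at most $X/x_*$.

By (6) and Markov's inequality, the final frontier exceeds $K$ with probability at least $3/4$. That takes at least $K/2$ such advances, so $X\ge3Kx_*/8$.

*Deterministic servers.* We use the standard rotation argument [18]. A server with traffic $X$ uses at most $X$ rounds, and in our instances each round has at most four outcomes. Take $d>2K+4^{X+1}$.

Choose orthonormal axes $v_0,v_1,\dots,v_{2K}$ for $z,y_1,\dots,y_{2K}$ successively. Given $v_0,\dots,v_k$, simulate all runs for as long as their frontier is at most $k$, treating the later $y$-coordinates of each query as zero. The messages in these runs depend only on the axes already chosen. The runs contain fewer than $4^{X+1}$ queries and outputs in total. Choose $v_{k+1}$ orthogonal to all of them and to the earlier axes.

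Express the losses and the compressor in these axes. By induction on the round, the actual runs agree with the simulated ones. Their queries and outputs vanish beyond the frontier, which is the only property of the server used above. ∎

## Appendix D. Proof of Theorem 4

Write $w=(z,y)$ with $y\in\mathbb R^{d-1}$. For $\sigma\in\{\pm1\}^{d-1}$, use two clients of equal weight:
$$F_\pm=\tfrac12(z\pm a)^2+\tfrac\mu2\|y-b\sigma\|^2,\qquad a^2=2\Delta,\qquad\mu b^2(d-1)=8\epsilon\Delta.$$
Then $\Gamma=\Delta$, and the initial gap is $4\epsilon\Delta\le\Delta$.

Each client adds independent Gaussian noise of covariance $4^{-x}\|U\|^2I/d$. The aggregate is Gaussian with mean $\nabla F(w)$ and covariance $v_\sigma I$, where
$$v_\sigma=\frac{4^{-x}}{2d}\big(a^2+z^2+\mu^2\|y-b\sigma\|^2\big).$$

Let $\sigma$ and $\sigma'$ differ in one sign. The two means are at distance $2\mu b=\delta a$, where $d\delta^2\le32\epsilon/\kappa$. By the triangle inequality, $r=v_\sigma/v_{\sigma'}$ satisfies $|\ln r|\le2\delta\le1$. At any query, the Kullback–Leibler divergence between the two aggregates is therefore
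$$\frac{\delta^2a^2}{2v_{\sigma'}}+\frac d2(r-1-\ln r)\le d\delta^2(4^x+2)\le48\cdot4^x\epsilon/\kappa.$$

Each wrong sign in the output adds at least $4\epsilon\Delta/(d-1)$ to the loss. So the expected fraction of wrong signs is at most $1/4$ for every $\sigma$. By averaging, some adjacent pair $\sigma,\sigma'$ is distinguished with error probabilities summing to at most $1/2$. By Pinsker's inequality, the divergence between its two transcripts is at least $1/2$. The chain rule now gives $T\ge\kappa/(96\cdot4^x\epsilon)$.

If $4^x\le(\kappa/\epsilon)^{1/4}$, then
$$X\ge T\ge(\kappa/\epsilon)^{3/4}/96=\Omega\big(\sqrt\kappa\,\ell\log(\kappa/\epsilon)\big).$$
Otherwise $x>\frac18\log_2(\kappa/\epsilon)$, and Theorem 3(a) gives the same bound. ∎

## Appendix E. Proof of Theorem 5

We may assume $T\le\kappa^{0.55}$, since otherwise $X\ge T$ already proves the claim. Put $P_{s,t}(\lambda)=\prod_{s\le r<t}(1-\eta_r\lambda)$. For $\lambda,\lambda'\in[\mu,1]$, use two clients of equal weight:
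$$F_\pm=\tfrac12(z\pm a)^2+\tfrac\lambda2y_1^2+\tfrac{\lambda'}2(y_2-b)^2+\tfrac\mu2\|y'\|^2,\qquad a^2=\lambda'b^2=2\Delta.$$
Each client adds $\pm2^{-x_t}\|U\|$ to its $y_1$-coordinate, with an independent fair sign.

At time $t$ we have $z=0$ and $y_2-b=-bP_{0,t}(\lambda')$. The aggregate noise thus has variance at least $4^{-x_t}\Delta(1+\lambda'P_{0,t}(\lambda')^2)$. Accuracy $\epsilon$ forces $|P_{0,T}|\le\sqrt\epsilon$ on $[\mu,1]$, and
$$\sum_t4^{-x_t}\eta_t^2\,\lambda P_{t+1,T}(\lambda)^2\big(1+\lambda'P_{0,t}(\lambda')^2\big)\le2\epsilon.\tag{8}$$

Call a round *coarse* if $4^{x_t}\le\kappa^{1/4}$, and *fine* otherwise. Let $Q$ be the polynomial of the fine rounds. We claim that, for large $\kappa$,
$$|Q|\le2\sqrt\epsilon\ \text{ on }[\mu,\kappa^{-0.9}],\qquad|Q|\le\kappa\sqrt\epsilon\ \text{ on }[\mu,1].\tag{9}$$
By (8) and the Cauchy–Schwarz inequality,
$$\sum_{t\text{ coarse}}|P_{t,T}(\lambda)-P_{t+1,T}(\lambda)|\le\sqrt{2\epsilon\lambda\kappa^{0.8}}.\tag{10}$$

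If the rates are nondecreasing, then $Q=P_{s,T}$ for some $s$. The left side of (10) bounds $|Q-P_{0,T}|$, which proves (9).

If the rates are nonincreasing, then $Q=P_{0,s}$ for some $s$. Since $P_{T,T}=1$, (10) gives $P_{t,T}\ge1/2$ on $[\mu,\kappa^{-0.9}]$ for all $t\ge s$. As $QP_{s,T}=P_{0,T}$, the first bound in (9) follows. Taking $\lambda=\mu$ in (8) then gives
$$\sum_{t\ge s}\eta_t^2\lambda'P_{0,t}(\lambda')^2\le8\epsilon\kappa^{5/4}.$$
Consequently
$$|Q(\lambda')-P_{0,T}(\lambda')|\le\sum_{t\ge s}|\eta_t\lambda'P_{0,t}(\lambda')|\le\sqrt{8\epsilon}\,\kappa^{0.9},$$
which proves the second bound.

Let $k$ be the least integer with $4^k\ge\kappa^{0.95}$. By (2) and (9), the polynomial $Q\Phi_k^{20}$ is bounded by $2\sqrt\epsilon$ on $[\mu,1]$, and it equals $1$ at zero. By Chebyshev's extremal theorem, a polynomial of degree $D$ that equals $1$ at zero has maximum modulus at least $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^D$ on $[\mu,1]$. Hence $Q\Phi_k^{20}$ has degree $\Omega(\sqrt\kappa\,\ell)$.

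The factor $\Phi_k^{20}$ has degree at most $40\kappa^{0.475}$. So there are $\Omega(\sqrt\kappa\,\ell)$ fine rounds, and each has rate above $\frac18\log_2\kappa$. ∎
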